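\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\LAB}{\textsc{LAB}}
\newcommand{\Balance}{\textsc{Balance}}
\newcommand{\Split}{\textsc{SplitBalance}}
\newcommand{\ALG}{\mathsf{ALG}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\ADVICE}{\mathsf{ADVICE}}

\title{A Short Analysis of Learning-Augmented\\ Online Bipartite Fractional Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An online matching algorithm with untrusted advice must compete both with the advice and with the optimum.
Choo, Jin, and Shin (NeurIPS 2025) proved a robustness-consistency tradeoff for their algorithm \textsc{LearningAugmentedBalance} in the vertex-weighted fractional setting.
We give a short proof of their theorem, for the same algorithm, the same constants, and arbitrary fractional advice.
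The price that the algorithm puts on an offline vertex maximizes a concave function over a shrinking interval, so one telescoping sum replaces both their treatment of integral advice and their reduction to that case.
We also give a short proof, using another algorithm, of the stronger online tradeoff of Lindermayr, Megow, and Paul (2026).
\end{abstract}

\section{Introduction}

In online bipartite matching, requests arrive one at a time and must be assigned immediately to resources known in advance.
The optimal competitive ratio is $1-1/e$, with or without weights on the resources \cite{KVV90,AGKM11}.
When requests are divisible, the deterministic algorithm \Balance{} attains this ratio \cite{BJN07}.

A learning-augmented algorithm also receives a suggested assignment with each request.
Its \emph{consistency} is the fraction of the value of this advice that it guarantees, and its \emph{robustness} is the fraction of the optimum that it guarantees.
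Choo, Jin, and Shin \cite{CJS25} introduced \textsc{LearningAugmentedBalance} (\LAB{}), whose tradeoff dominates that of choosing at random between \Balance{} and the advice.

Their proof begins with integral advice, where consistency is a two-variable minimization involving the Lambert $W$ function.
Consistency for fractional advice then takes ten more lemmas.
These divide the states of an offline vertex into three regions and bring every trajectory of states into a normal form by local modifications.
\emph{Can fractional advice be handled directly?}

\subsection{Our contributions}

We show that it can, by giving a short, self-contained proof of the main theorem of \cite{CJS25}.

\begin{theorem}[{\cite[Theorem 1]{CJS25}}]\label{thm:main}
Let $\lambda\in[0,1]$. In vertex-weighted online bipartite fractional matching with fractional advice, \LAB{} with parameter $\lambda$ is $r(\lambda)$-robust and $c(\lambda)$-consistent, where
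\[
r(\lambda):=1-e^{\lambda-1}-(e^{\lambda-1}-\lambda)\ln(1-\lambda e^{1-\lambda})-\lambda(1-\lambda),
\qquad
c(\lambda):=1+\lambda-e^{\lambda-1},
\]
and $r(1)=0$ by continuity.
\end{theorem}

The new step is Lemma~\ref{lem:leader}.
Suppose that an offline vertex has received $X$ from the algorithm and $A$ from the advice.
We show that its price maximizes $(X-A)y-H(y)$, for a fixed convex function $H$, over an interval of prices $y$ that shrinks with time.
The resulting inequalities telescope.
This gives consistency, as well as one of the two cases of robustness.
The proof needs no separate integral case, no regions, no modification of trajectories, and no derivative or integral of $W$.

Lindermayr, Megow, and Paul \cite{LMP26} have since raised the robustness to $1-e^{\lambda-1}\ge r(\lambda)$ at the same consistency, using a different algorithm.
For a reader who wants the tradeoff and is indifferent to the algorithm, we prove this too, in about a page.
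Our algorithm \Split{} runs \Balance{} on pieces of the offline vertices, with three fixed exponential penalties.

\begin{theorem}[tradeoff due to \cite{LMP26}]\label{thm:split}
Let $\lambda\in[0,1]$. In the setting of Theorem~\ref{thm:main}, \Split{} with parameter $\lambda$ is $(1-e^{\lambda-1})$-robust and $c(\lambda)$-consistent.
\end{theorem}

\subsection{Related work}

\paragraph{Online matching with advice.}
Earlier tradeoffs were obtained for AdWords \cite{MNS12}, Display Ads \cite{SE23}, and two-stage matching \cite{JM22}.
Our proof of Theorem~\ref{thm:main} keeps from \cite{CJS25} the reduction to inequalities at a single offline vertex, the two cases of the robustness bound, and the route to $r(\lambda)\le 1-e^{\lambda-1}$.
Identity~\eqref{eq:g} below is also implicit in their calculation for integral advice.

The work \cite{LMP26} treats arrivals in $k$ stages and derives its online algorithm as a limit.
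Its penalties are recomputed from the history of each vertex so that a dual reserve stays above a safety curve.
The invariant $Q\ge e^{z-1}$ in Section~\ref{sec:split} is the limiting form of theirs.
That paper also covers fractional advice, and we claim no priority for the familiar device of cutting a vertex into pieces.
What Section~\ref{sec:split} offers is the choice of penalties and the short verification.

\paragraph{Primal-dual methods and online learning.}
Our accounting is the standard one \cite{BJN07,DJK13}, with duals read from the threshold of each iteration as in \cite{FN25,LMP26}.
The telescoping step is the be-the-leader argument of Kalai and Vempala \cite{KV05}.
Convex conjugates and regularized dual updates were used for online allocation without advice in \cite{DJ12,EF16}.
We prove everything that we use from these sources.

\paragraph{Paper outline.}
Section~\ref{sec:prelim} sets up the model and the primal-dual lemma.
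Sections~\ref{sec:lab} and~\ref{sec:split} prove Theorems~\ref{thm:main} and~\ref{thm:split}, and neither depends on the other.
Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Online bipartite matching.}
Let $G=(U\cup V,E)$ be a finite bipartite graph.
A \emph{fractional matching} is a vector $x\in\mathbb{R}_{\ge0}^E$ whose sum at every vertex is at most $1$, and its value is $\sum_{(u,v)\in E}w_ux_{u,v}$.
The offline vertices $U$ and their weights $w_u$ are given in advance.
Each online vertex $v\in V$ reveals its neighborhood $N(v)$ on arrival, and the algorithm then fixes $(x_{u,v})_{u\in N(v)}$ permanently.
We take all weights to be positive; footnote~\ref{fn:variants} covers zero weights.

\paragraph{Advice.}
The advice is a fractional matching $a$ of $G$, whose entries $(a_{u,v})_{u\in N(v)}$ arrive with~$v$.

\paragraph{Performance measures.}
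Write $\ALG$, $\ADVICE$, and $\OPT$ for the values of the output, the advice, and a best fractional matching.
An algorithm is \emph{$r$-robust} if always $\ALG\ge r\cdot\OPT$, and \emph{$c$-consistent} if always $\ALG\ge c\cdot\ADVICE$.

\paragraph{Primal-dual analysis.}
We credit a fraction $y_{u,v}$ of the value earned on an edge, called its \emph{price}, to $u$, and the remainder to $v$.

\begin{lemma}\label{lem:pd}
Let $x$ be the output. Suppose that $\beta\in\mathbb{R}_{\ge0}^V$ and $y\in\mathbb{R}^E$ satisfy:
\begin{enumerate}
\item[(i)] $\beta_v=0$ unless $\sum_u x_{u,v}=1$;
\item[(ii)] $\beta_v\ge w_u(1-y_{u,v})$ on every edge, and if $x_{u,v}>0$, then equality holds and $y_{u,v}\ge0$.
\end{enumerate}
Put $P_u:=\sum_v x_{u,v}y_{u,v}$. Then \eqref{eq:R} implies $\ALG\ge r\cdot\OPT$, and \eqref{eq:C} implies $\ALG\ge c\cdot\ADVICE$:
\begin{align}
P_u+1-y_{u,v}&\ge r &&\text{for all }(u,v)\in E, \tag{R}\label{eq:R}\\
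P_u+\sum_v a_{u,v}(1-y_{u,v})&\ge c\sum_v a_{u,v} &&\text{for all }u\in U. \tag{C}\label{eq:C}
\end{align}
\end{lemma}

\begin{proof}
For every fractional matching $m$, conditions (i) and (ii) give
\[
\ALG=\sum_u w_uP_u+\sum_v\beta_v\ \ge\ \sum_u w_u\Big(P_u+\sum_v m_{u,v}(1-y_{u,v})\Big).
\]
For consistency, take $m=a$. For robustness, take $m$ optimal and use $P_u\ge\sum_v m_{u,v}P_u$.
\end{proof}

\paragraph{Lambert $W$ function.}
We use only its definition: $W(te^t)=t$ for $t\ge-1$.

\section{Vertex-weighted matching with advice}\label{sec:lab}

\paragraph{Algorithm description.}
We recall \LAB{} from \cite{CJS25}. For $z\in[0,1]$, let
\[
f_0(z):=\min\{e^{z+\lambda-1},1\},\qquad
f_1(z):=\begin{cases}
(e^{\lambda-1}-\lambda)/(1-z), & z<\lambda e^{1-\lambda},\\
-\lambda/W(-\lambda e^{1-\lambda-z}), & \lambda e^{1-\lambda}\le z<1,\\
1, & z=1.
\end{cases}
\]
At $\lambda=0$, the middle expression stands for its limit $e^{z-1}$. The penalty function is
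\[
f(A,X):=\begin{cases}
f_1(X), & X<A,\\
\max\{f_0(X-A),f_1(X)\}, & X\ge A.
\end{cases}
\]
When $v$ arrives, let $A_u$ be the total advice on $u$ so far, including $a_{u,v}$, and let $X_u$ be the current load of $u$.
\LAB{} continuously sends flow from $v$ to a neighbor of highest \emph{potential} $w_u(1-f(A_u,X_u))$.
It stops once it has sent one unit or every neighbor is full.

\paragraph{Intuition behind the proof.}
Condition~\eqref{eq:C} asks for a lower bound on $\sum_v(x_{u,v}-a_{u,v})y_{u,v}$, which adds up the changes of $X_u-A_u$ weighted by price.
If the price were an increasing function of $X_u-A_u$ alone, convexity would bound this sum by a telescoping one.
The term $f_1(X_u)$ only puts a floor under the price.
Since the floor never falls, the telescoping survives.

\paragraph{The endpoint $\lambda=1$.}
Here $f(A,X)$ is $0$ for $X<A$ and $1$ otherwise, so \LAB{} first serves the deficits $\max\{A_u-X_u,0\}$.
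Each arrival creates at most one unit of deficit in total, so by induction none remains after any iteration.
Hence $\ALG\ge\ADVICE$, as required by $r(1)=0$ and $c(1)=1$.
For the rest of this section, let $\lambda<1$.

\subsection{Primal-dual analysis}

\paragraph{The inverse of $f_1$.}
Put $p:=e^{\lambda-1}$ and $\delta:=p-\lambda>0$, so that $c(\lambda)=1-\delta$. For $y>0$, define
\[
H(y):=\begin{cases}0,& y\le p,\\ y\ln(y/p)-y+p,& y\ge p.\end{cases}
\]
This function is convex, with $H'(y)=\max\{\ln(y/p),0\}$. Define $g$ on $[\delta,1]$ by
\begin{equation}\label{eq:g}
y\,g(y)-H(y)=y-\delta .
\end{equation}

\begin{lemma}\label{lem:inverse}
The function $g$ is an increasing bijection from $[\delta,1]$ to $[0,1]$, and its inverse is $f_1$. Moreover, $0<y\,g'(y)\le1$ and
\[
\int_\delta^1 y\,g'(y)\,dy=r(\lambda)\le 1-p .
\]
\end{lemma}

\begin{proof}
On $[\delta,p]$, we have $g(y)=1-\delta/y$ and $yg'(y)=\delta/y$.
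On $[p,1]$, we have $g(y)=\ln(y/p)+\lambda/y$ and $yg'(y)=1-\lambda/y$.
Thus $0<yg'(y)\le 1$, and $g$ maps $\delta,p,1$ to $0,\lambda e^{1-\lambda},1$.

Let $z=g(y)$. If $y<p$, then $f_1(z)=\delta/(1-z)=y$.
If $p\le y<1$, then $-\lambda e^{1-\lambda-z}=te^t$ with $t=-\lambda/y\ge-1$, so $f_1(z)=-\lambda/t=y$.
(For $\lambda=0$, directly $f_1(z)=e^{z-1}=y$.)

Since $\delta/p=1-\lambda e^{1-\lambda}$, the integral equals $\delta\ln(p/\delta)+1-p-\lambda(1-\lambda)=r(\lambda)$.
Finally, $e^{1-\lambda}\ge2-\lambda$ gives $\delta/p\le(1-\lambda)^2$, so by Cauchy--Schwarz,
\[
\delta\ln\frac p\delta=\int_\delta^p\frac\delta y\,dy
\le\Big(\lambda\int_\delta^p\frac{\delta^2}{y^2}\,dy\Big)^{1/2}
=\lambda\sqrt{\delta/p}\le\lambda(1-\lambda).\qedhere
\]
\end{proof}

In particular, $f_1$ is continuous and increasing with $f_1\ge\delta$, and $f(A,\cdot)$ is nondecreasing with $f(A,1)=1$.

\paragraph{Construction of prices.}
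Let $\beta_v$ be the highest potential in $N(v)$ at the end of $v$'s iteration, or $0$ if $N(v)$ is empty.
If $v$ is not fully matched, then its neighbors are full and $\beta_v=0$. This is condition~(i).

Fix $u\in U$ and number its neighbors $1,\dots,k$ in order of arrival.
We drop the subscript $u$ and write
\[
X_i:=\sum_{j\le i}x_j,\qquad A_i:=\sum_{j\le i}a_j,\qquad D_i:=X_i-A_i\qquad(0\le i\le k).
\]
Set $y_i:=1-\beta_i/w$ if $x_i>0$, and $y_i:=f(A_i,X_i)$ otherwise. Then
\begin{equation}\label{eq:price}
f_1(X_i)\le y_i\le f(A_i,X_i),\qquad\text{and}\qquad y_i\ge f_0(D_i)\ \text{ if }D_i>0 .
\end{equation}
This is immediate if $x_i=0$.
If $x_i>0$, the upper bound restates $\beta_i\ge w(1-f(A_i,X_i))$.
For the lower bounds, note that $u$ had the highest potential while it received flow, and that potentials only fall during an iteration.
Hence $f(A_i,z)\le y_i$ for $X_{i-1}\le z<X_i$, and we let $z\uparrow X_i$.
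Condition~(ii) holds in both cases.\footnote{\label{fn:variants}%
Three details. First, $f(A,\cdot)$ can jump at $A$, so the neighbors that receive flow need not end with equal potentials; \eqref{eq:price} allows for this.
Second, a vertex of weight zero receives flow only when $\beta_v=0$, so such vertices can be left out of the analysis.
Third, the pseudocode in \cite{CJS25} fills each neighbor until its potential is at most $\ell$, for the least $\ell\ge0$ that uses at most one unit.
Our proof covers this version with $\beta_v:=\ell$.
Indeed, \eqref{eq:price} and (ii) follow as above, and (i) holds because $f(A,\cdot)$ increases strictly until it reaches $1$, which makes the flow continuous in $\ell$.}

The next lemma is the core of the proof. For $0\le i\le k$, let
\[
\phi_i(y):=D_i\,y-H(y),\qquad I_i:=[f_1(X_i),1],\qquad M_i:=\max_{y\in I_i}\phi_i(y).
\]

\begin{lemma}\label{lem:leader}
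For $1\le i\le k$, we have $\displaystyle \phi_i(y_i)=M_i\le\sum_{j\le i}(x_j-a_j)\,y_j$.
\end{lemma}

\begin{proof}
The function $\phi_i$ is concave, with $\phi_i'(y)=D_i-\max\{\ln(y/p),0\}$.
By \eqref{eq:price}, we have $y_i\in I_i$ and:
\begin{enumerate}
\item[(a)] if $y_i>f_1(X_i)$, then $D_i\ge0$ and $y_i\le pe^{D_i}$, so $\phi_i'(y_i)\ge0$;
\item[(b)] if $y_i<1$, then $D_i\le0$ or $y_i\ge pe^{D_i}$, so $\phi_i'(y_i)\le0$.
\end{enumerate}
Hence $y_i$ maximizes $\phi_i$ on $I_i$. Since $I_i\subseteq I_{i-1}$,
\[
M_i=\phi_{i-1}(y_i)+(x_i-a_i)y_i\le M_{i-1}+(x_i-a_i)y_i .
\]
Sum these inequalities and use $M_0=0$.
\end{proof}

\subsection{Robustness analysis}

We verify \eqref{eq:R} for the $i$-th edge of $u$.

\paragraph{Case 1. $y_i=f_1(X_i)$.}
By \eqref{eq:price}, $P\ge\sum_{j\le i}x_jf_1(X_j)\ge\int_0^{X_i}f_1(z)\,dz$.
Substituting $z=g(y)$ and applying Lemma~\ref{lem:inverse}, we get
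\[
P+1-y_i\ \ge\ \int_\delta^{y_i}y\,g'(y)\,dy+\int_{y_i}^1 1\,dy\ \ge\ r(\lambda).
\]

\paragraph{Case 2. $y_i>f_1(X_i)$.}
By (a), $D_i\ge H'(y_i)$. Prices are positive, so Lemma~\ref{lem:leader} gives
\[
P\ \ge\ \phi_i(y_i)\ \ge\ y_iH'(y_i)-H(y_i)=\max\{y_i-p,0\}.
\]
Therefore $P+1-y_i\ge1-p\ge r(\lambda)$.

\subsection{Consistency analysis}

We evaluate $\phi_k$ at the left endpoint $y:=f_1(X_k)$ of $I_k$.
Since $X_k=g(y)$, $y\ge\delta$, and $A_k\le1$, identity~\eqref{eq:g} gives
\[
M_k\ \ge\ y\,g(y)-H(y)-A_ky=(1-A_k)y-\delta\ \ge\ -\delta A_k .
\]
By Lemma~\ref{lem:leader},
\[
P+\sum_{i\le k}a_i(1-y_i)=A_k+\sum_{i\le k}(x_i-a_i)y_i\ \ge\ (1-\delta)A_k=c(\lambda)A_k .
\]
This is \eqref{eq:C}, and Theorem~\ref{thm:main} follows from Lemma~\ref{lem:pd}.\qed

\section{The stronger tradeoff by splitting vertices}\label{sec:split}

We now prove Theorem~\ref{thm:split}. Let $\lambda\in[0,1]$ and $p:=e^{\lambda-1}\ge\lambda$.

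\paragraph{Algorithm description.}
\Split{} divides each offline vertex into \emph{pieces} whose sizes sum to $1$.
A piece of size $\sigma$ and \emph{level} $z\in[0,1]$ holds $\sigma z$ units of flow.
Each vertex starts as one \emph{fresh} piece of level $0$.
When $v$ arrives, we cut a piece of size $a_{u,v}$ from the fresh piece of each $u\in N(v)$, which is possible because the advice is feasible.
Both parts keep their level, and pieces of size $0$ are discarded.
The piece cut off is \emph{current} in this iteration and \emph{old} in all later ones.
A piece at level $z$ has penalty
\[
\pi(z):=\begin{cases}
e^{z+\lambda-1}, & \text{if it is fresh},\\
\max\{e^{z-1}-\lambda,\,0\}, & \text{if it is current},\\
e^{z-1}, & \text{if it is old}.
\end{cases}
\]
We then run \Balance{} on the pieces of the neighbors of $v$.
Formally, we raise their levels from $z^-$ to $z\in[z^-,1]$ so as to maximize the concave function $\sum\sigma w_u\int_{z^-}^{z}(1-\pi(s))\,ds$ subject to $\sum\sigma(z-z^-)\le1$, where both sums range over these pieces.

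\subsection{Primal-dual analysis}

Let $\beta_v\ge0$ be a Lagrange multiplier of the last constraint, and set $y_{u,v}:=1-\beta_v/w_u\le1$.
The optimality conditions give (i) of Lemma~\ref{lem:pd} and, for every piece of $u\in N(v)$,
\begin{equation}\label{eq:kkt}
y_{u,v}\ge\pi(z)\ \text{ if }z>z^-,\qquad\qquad y_{u,v}\le\pi(z)\ \text{ if }z<1 .
\end{equation}
As $\pi\ge0$, condition (ii) holds too.

Give each piece a \emph{reserve} $Q$.
It starts at $p$, is inherited by both parts of a cut, and grows by $(z-z^-)\,y_{u,v}\ge0$ in the iteration of $v$.
Thus $Q\ge p$ throughout, and at the end $P_u=\sum\sigma(Q-p)$, summed over the pieces of $u$.

\begin{lemma}\label{lem:reserve}
After every iteration, fresh pieces have $Q\ge e^{z+\lambda-1}$, and all pieces have $Q\ge e^{z-1}$.
At the end of $v$'s iteration, the current piece of $u$ also has $Q\ge y_{u,v}+\lambda$.
\end{lemma}

\begin{proof}
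We use induction, starting from $Q=p$ and $z=0$. Write $d:=z-z^-$ and $y:=y_{u,v}$.
By \eqref{eq:kkt}, the reserve grows by $dy\ge d\,\pi(z)$.
For a fresh or old piece, $\pi$ is convex and $\pi'=\pi$, so $d\,\pi(z)\ge\pi(z)-\pi(z^-)$.
This preserves $Q\ge\pi(z)$.

For a current piece, let $q:=e^{z-1}\ge z\ge d$. The piece was fresh until this iteration, so
\[
Q\ \ge\ qe^{\lambda-d}+dy\ \ge\ q(1+\lambda-d)+dy .
\]
With $dy\ge d(q-\lambda)$, this yields $Q\ge q+\lambda(q-d)\ge q$.
If $z<1$, then \eqref{eq:kkt} gives $y+\lambda\le\max\{q,\lambda\}\le Q$.
If $z=1$, the display gives $Q\ge y+\lambda+(1-d)(1-y)\ge y+\lambda$.
\end{proof}

\subsection{Robustness and consistency}

After $v$'s iteration, every piece of $u\in N(v)$ has $Q\ge y_{u,v}$.
Indeed, by \eqref{eq:kkt} and Lemma~\ref{lem:reserve}, we have $y_{u,v}\le\pi(z)\le Q$ if $z<1$, and $y_{u,v}\le1\le Q$ if $z=1$.
Reserves never fall, so averaging over the pieces gives $P_u\ge y_{u,v}-p$.
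This is \eqref{eq:R} with $r=1-p$.

The pieces cut from $u$ in different iterations are distinct and have sizes $a_{u,v}$.
Lemma~\ref{lem:reserve} therefore gives $P_u\ge\sum_v a_{u,v}(y_{u,v}+\lambda-p)$.
This is \eqref{eq:C} with $c=1+\lambda-p$, and Theorem~\ref{thm:split} follows from Lemma~\ref{lem:pd}.\qed

\section{Conclusion and Open Problems}\label{sec:conclusion}

The guarantees of \LAB{} follow from the explicit inverse of $f_1$ and one telescoping inequality.
We have not revisited the other results of \cite{CJS25}, namely the extension to AdWords, the unweighted algorithm, and the hardness bound.
Our arguments leave open whether the tradeoff of Theorem~\ref{thm:split} is optimal.
They also make no use of equal weights, and we do not know whether they can be adapted to give the unweighted guarantee of \cite{CJS25} under fractional advice.

\begin{thebibliography}{AGKM11}

\bibitem[AGKM11]{AGKM11}
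G.~Aggarwal, G.~Goel, C.~Karande, and A.~Mehta.
Online vertex-weighted bipartite matching and single-bid budgeted allocations.
In \emph{SODA}, 2011.

\bibitem[BJN07]{BJN07}
N.~Buchbinder, K.~Jain, and J.~Naor.
Online primal-dual algorithms for maximizing ad-auctions revenue.
In \emph{ESA}, 2007.

\bibitem[CJS25]{CJS25}
D.~Choo, B.~Jin, and Y.~Shin.
Learning-augmented online bipartite fractional matching.
In \emph{NeurIPS}, 2025. arXiv:2505.19252.

\bibitem[DJ12]{DJ12}
N.~R. Devanur and K.~Jain.
Online matching with concave returns.
In \emph{STOC}, 2012.

\bibitem[DJK13]{DJK13}
N.~R. Devanur, K.~Jain, and R.~D. Kleinberg.
Randomized primal-dual analysis of RANKING for online bipartite matching.
In \emph{SODA}, 2013.

\bibitem[EF16]{EF16}
R.~Eghbali and M.~Fazel.
Worst case competitive analysis of online algorithms for conic optimization.
arXiv:1611.00507, 2016.

\bibitem[FN25]{FN25}
Y.~Feng and R.~Niazadeh.
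Batching and optimal multistage bipartite allocations.
\emph{Management Science}, 2025.

\bibitem[JM22]{JM22}
B.~Jin and W.~Ma.
Online bipartite matching with advice: Tight robustness-consistency tradeoffs for the two-stage model.
In \emph{NeurIPS}, 2022.

\bibitem[KV05]{KV05}
A.~Kalai and S.~Vempala.
Efficient algorithms for online decision problems.
\emph{Journal of Computer and System Sciences}, 71(3):291--307, 2005.

\bibitem[KVV90]{KVV90}
R.~M. Karp, U.~V. Vazirani, and V.~V. Vazirani.
An optimal algorithm for on-line bipartite matching.
In \emph{STOC}, 1990.

\bibitem[LMP26]{LMP26}
A.~Lindermayr, N.~Megow, and L.~Paul.
Consistency-robustness tradeoffs for online bipartite allocation with multiple stages.
arXiv:2609.15837, 2026.

\bibitem[MNS12]{MNS12}
M.~Mahdian, H.~Nazerzadeh, and A.~Saberi.
Online optimization with uncertain information.
\emph{ACM Transactions on Algorithms}, 8(1), 2012.

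\bibitem[SE23]{SE23}
F.~Spaeh and A.~Ene.
Online ad allocation with predictions.
In \emph{NeurIPS}, 2023.

\end{thebibliography}

\end{document}
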